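\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\bxi{\boldsymbol\xi}
\def\X{{\bf X}}
\def\z{{\bf z}}
\def\qed{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Optimal rates and growing dimension for the quantile-based classifier with variable-wise parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable-wise quantile classifier fits a percentage, a scale and class locations to each of $p$ variables. Its parameter estimates are known to be strongly consistent if $p$ is fixed, the scale parameters are bounded and the population solution is unique. We determine how fast they converge and how fast $p$ may grow. On a nonparametric class of distributions, the largest parameter error is at most of order $\min\{(\log p/n)^{1/3},(\log p/(n\omega))^{1/2}\}$, where $\omega$ is the distance of the population percentages from $\{0,1\}$. The bound holds in finite samples, for arbitrarily dependent variables, with or without a bound on the scales. No estimator has a better rate. For log-concave class distributions that are not all uniform, uniqueness is proved instead of assumed. Under moments of order $r>1$ and no shape condition, strong consistency is guaranteed exactly when $\sum_n p_n n^{-r}<\infty$.
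\end{abstract}

\section{Introduction}

Quantile classifiers compare a new observation with within-class quantiles, one variable at a time. They were introduced by \cite{HV16} as an extension of the median classifier of \cite{HTX09}, and are intended for skewed data with many variables. \cite{BHV24} gave every variable its own percentage and weight, fitted by an asymmetric Laplace likelihood. For this variable-wise quantile classifier (VWQC) they proved that the estimated parameters converge almost surely (a.s.) to their population versions. Their theorem, like its clustering counterpart in \cite{HVA19}, keeps the dimension $p$ fixed, bounds the weights by a constant $\lambda^+$, assumes a unique population solution, and gives no rate. They name growing dimension and finite sample guarantees as open problems.

Two further lines of work are related. \cite{HTX09}, \cite{HV16} and \cite{FGV22} study misclassification as $p\to\infty$, but for rules that do not fit variable-wise percentages and scales. For the asymmetric Laplace likelihood, asymptotic theory at an interior parameter in fixed dimension is due to \cite{HR77} and \cite{KKP02}, and under misspecification to \cite{BGMP16}. We know of no result for the VWQC estimator that allows $p$ to grow, or that gives parameter rates uniformly up to the percentages 0 and 1.

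Here we show the following.
\begin{enumerate}
\item Under a monotone hazard condition and a quantitative form of uniqueness, all parameters are estimated simultaneously at the rate stated in the abstract, with constants free of $\lambda^+\in(0,\infty]$ (Theorem \ref{tupper}). In particular, strong consistency holds if $\log p=o(n)$.
\item Both conditions hold for every variable with log-concave class densities, unless all of these are uniform (Proposition \ref{puniq}).
\item The rate is minimax optimal jointly in $n$, $p$ and $\omega$ (Theorem \ref{tlower}). Thus the change from a square root to a cube root near the boundary is unavoidable, and so is the condition $\log p=o(n)$.
\item Without any shape condition, there is a necessary and sufficient condition on the growth of $p$ for strong consistency under $r\ge1$ moments (Theorem \ref{tmom}). The theorem of \cite{BHV24} is the sufficiency half of the case $r=1$, $\lambda^+<\infty$.
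\end{enumerate}

Section \ref{squan} describes the classifier and reduces its objective function to a function of two arguments. Section \ref{scons} contains the results and their proofs, and Section \ref{sconc} discusses their scope.

\section{The quantile classifier}\label{squan}

Let $(\X_i,C_i)$, $i=1,2,\ldots$, be i.i.d.\ with distribution $Q$, where $\X_i\in\R^p$ and the label $C_i$ equals $k\in\{1,\ldots,K\}$ with probability $\pi_k>0$. With the quantile discrepancy $\Phi(z,\theta,\xi)=\theta(z-\xi)_++(1-\theta)(\xi-z)_+$, the VWQC assigns $\z$ to the class $k$ minimising $\sum_j\lambda_j\Phi(z_j,\theta_j,\xi_{kj})$. The parameters minimise
\begin{equation}\label{eobj}
\sum_{j=1}^p\Big[\frac1n\sum_{i=1}^n\lambda_j\Phi(X_{ij},\theta_j,\xi_{C_ij})-\log\{\lambda_j\theta_j(1-\theta_j)\}\Big]
\end{equation}
subject to $0<\lambda_j\le\lambda^+$ and $0<\theta_j<1$. Each summand is minimised separately, so we drop the index $j$ when only one variable is concerned.

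\subsection{The parameter space}

Put $\sigma=1/\{\lambda\theta(1-\theta)\}$ and $\gamma=1/\lambda^+$. For $\bxi\in\R^K$ let $U(\bxi)=\E(X-\xi_C)_+$ and $L(\bxi)=\E(\xi_C-X)_+$. The population version of a summand of (\ref{eobj}) is
\[
V(\sigma,\theta,\bxi)=\frac1\sigma\Big\{\frac{U(\bxi)}{1-\theta}+\frac{L(\bxi)}{\theta}\Big\}+\log\sigma ,
\]
to be minimised over $\Omega\times\R^K$, where
\[
\Omega=\{(\sigma,\theta):\ \sigma>0,\ 0\le\theta\le1,\ \sigma\theta(1-\theta)\ge\gamma\}.
\]
For $\gamma>0$ this is exactly the problem of \cite{BHV24}. We also allow $\gamma=0$, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The values $\theta\in\{0,1\}$ then represent the exponential limits of the asymmetric Laplace family, whose inclusion was suggested by \cite{HVA19}.

An index $n$ marks quantities computed from the empirical distribution. Let $(\sigma^*,\theta^*,\bxi^*)$ minimise $V$ and let $(\hat\sigma,\hat\theta,\hat\bxi)$ be any minimiser of $V_n$. The error for variable $j$ is
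\[
d_{jn}=\Big|\frac{\hat\sigma_j}{\sigma_j^*}-1\Big|+|\hat\theta_j-\theta_j^*|+\max_k\frac{|\hat\xi_{kj}-\xi_{kj}^*|}{\sigma_j^*},
\]
with $d_{jn}=\infty$ if $V_n$ has no minimiser. Finally, $\omega_j=\min(\theta_j^*,1-\theta_j^*)$.

\subsection{Eliminating the locations}

Suppose $\E|X|<\infty$. Let $F_k$ and $q_k$ be the cdf and the quantile function of class $k$, and let $w_\theta(u)=\min\{u/\theta,(1-u)/(1-\theta)\}$. Since $U(\bxi)=\sum_k\pi_k\int_{\xi_k}^\infty(1-F_k)$ and $L(\bxi)=\sum_k\pi_k\int_{-\infty}^{\xi_k}F_k$,
\begin{equation}\label{eR}
R(\theta):=\inf_{\bxi}\Big\{\frac{U(\bxi)}{1-\theta}+\frac{L(\bxi)}{\theta}\Big\}=\sum_k\pi_k\int w_\theta(F_k(x))\,dx .
\end{equation}
If $R(\theta)$ is finite, the infimum is attained exactly when every $\xi_k$ is a $\theta$-quantile of $F_k$. For $\theta\in\{0,1\}$ this means the corresponding endpoint of the support. So $(\sigma^*,\theta^*)$ minimises
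\[
\bar V(\sigma,\theta)=R(\theta)/\sigma+\log\sigma
\]
over $\Omega$. We measure spread by $s=\min(U+L)=R(1/2)/2$, the mean absolute deviation from the class medians.

Let $U_\theta$ and $L_\theta$ be the values of $U$ and $L$ at $(q_1(\theta),\ldots,q_K(\theta))$. By (\ref{eR}) and Fubini's theorem, $R$ is locally absolutely continuous on $(0,1)$, with
\begin{equation}\label{eder}
R'(\theta)=\frac{U_\theta}{(1-\theta)^2}-\frac{L_\theta}{\theta^2}\quad\mbox{a.e.}
\end{equation}
For $0\le\theta\le\tau<1$, the definition of $R$ gives
\begin{equation}\label{eclip}
R(\tau)\le\frac{R(\theta)}{1-\tau},\qquad R(1-\tau)\le\frac{R(1-\theta)}{1-\tau}.
\end{equation}
With Fatou's lemma, this shows that $R:[0,1]\to[0,\infty]$ is continuous. If the $q_k$ have positive continuous derivatives on $(0,1)$, put $g=\sum_k\pi_kq_k'$. Then
\begin{equation}\label{eg}
R(\theta)=\int_0^1w_\theta g,\qquad U_\theta=\int_\theta^1(1-u)g(u)\,du,\qquad L_\theta=\int_0^\theta ug(u)\,du .
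\end{equation}

Formulas (\ref{eR})--(\ref{eclip}) and the next lemma also apply to the empirical distribution once every class has been observed.

\begin{lemma}\label{lbasic}
If $s+\gamma>0$, then $V$ has a minimiser, and every minimiser satisfies
\begin{gather}
U(\bxi^*)+L(\bxi^*)\le R(\theta^*)\le2s,\qquad \max(s,4\gamma)\le\sigma^*\le6s+12\gamma,\label{ebounds}\\
\E(X-\xi_C^*)=\sigma^*(1-2\theta^*).\label{emean}
\end{gather}
\end{lemma}
{\bf Proof:} $V$ is lower semicontinuous and $V\ge(U+L)/\sigma+\log\sigma$. Moreover $U+L\ge s$ is coercive, and $\sigma\ge4\gamma$ on $\Omega$. Hence the sublevel sets of $V$ are compact and a minimiser exists.

Increasing $\sigma$, or moving $\theta$ towards $1/2$, does not leave $\Omega$. Therefore $R(\theta^*)\le\sigma^*$ and $R(\theta^*)\le R(1/2)$. Also $\log\sigma^*\le\bar V(2s+4\gamma,1/2)\le1+\log(2s+4\gamma)$. This gives (\ref{ebounds}).

If $0<\theta^*<1$, differentiating in $\theta$ at fixed $\lambda$ and $\bxi$ gives $U-L=\sigma^*(1-2\theta^*)$, which is (\ref{emean}). If $\theta^*=0$, then $\gamma=0$, $L(\bxi^*)=0$ and $\sigma^*=U(\bxi^*)$, so (\ref{emean}) holds again. The case $\theta^*=1$ is symmetric. \qed

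\section{Consistency}\label{scons}

\cite{BHV24} proved $\max_jd_{jn}\to0$ a.s.\ for fixed $p$ and $\gamma>0$, assuming for every variable:
\begin{description}
\item[A1] $\E|X|<\infty$.
\item[A2] $V$ has a unique minimiser.
\end{description}
As in their result, nothing will be assumed about the dependence between variables, and the asymmetric Laplace model need not be true.

\subsection{A finite sample bound}

For rates we use the following counterparts of A1 and A2.
\begin{description}
\item[A3] Every $F_k$ has a density $f_k$ that is positive and continuous on $\{0<F_k<1\}$. On this interval, $f_k/(1-F_k)$ is nondecreasing and $f_k/F_k$ is nonincreasing.
\item[A4] For a constant $\kappa>0$ and all $(\sigma,\theta)\in\Omega$,
\[
\bar V(\sigma,\theta)-\bar V(\sigma^*,\theta^*)\ge\kappa\,\frac{s}{\sigma^*}\min\Big\{1,\ (\theta-\theta^*)^2+\Big(\frac{\sigma}{\sigma^*}-1\Big)^2\Big\}.
\]
\end{description}
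A3 is the bi-log-concavity of \cite{DKW17}. It holds for all log-concave densities and also permits several modes. It implies A1, and together with A4 it implies A2. We verify A4 in Section \ref{suniq}.

\begin{theorem}\label{tupper}
Let $\lambda^+\in(0,\infty]$, and let every variable satisfy A3 and A4 with the same $\kappa$. There are $c,M>0$, depending only on $\kappa$ and $\min_k\pi_k$, such that for all $n$, $p$ and $1\le t\le cn$, with probability at least $1-Mpe^{-t}$,
\begin{equation}\label{erate}
d_{jn}\le M\min\Big\{\Big(\frac tn\Big)^{1/3},\Big(\frac{t}{n\omega_j}\Big)^{1/2}\Big\}\qquad\mbox{for all }j=1,\ldots,p.
\end{equation}
In particular, if $p=p_n$ and $\log p_n=o(n)$, then $\max_{j\le p_n}d_{jn}\to0$ a.s.
\end{theorem}
{\bf Proof:} The idea is that both terms of (\ref{eder}) are estimated with a \emph{relative} error of order $\{n\theta(1-\theta)\}^{-1/2}$. Where $g$ is large, this fixes the sign of $R_n'$. Where it is not, it bounds the increments of $R_n-R$, which can then be compared with A4.

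The last claim follows from (\ref{erate}) with $t=\log(p_nn^2)$ and the Borel--Cantelli lemma. By a union bound it is enough to treat one variable. Replacing $X$ by $-X$ if necessary, assume $\theta^*=\omega\le1/2$. The constants $c,M$, and those implied by $\lesssim$, depend only on $\kappa$ and $\min_k\pi_k$, and may change between lines. Put
\[
\varepsilon=(t/n)^{1/2},\qquad\delta=\min\{\varepsilon^{2/3},\varepsilon/\sqrt\omega\}.
\]
Then $\varepsilon\le\delta$ and $\varepsilon\le\delta\sqrt{\omega+\delta}$. As $t\le cn$, we may take $\delta$ smaller than any required constant.

We use Bernstein's inequality \citep[Section 2.8]{BLM13} in this form: if $\E|Z|^l\le l!\,v\beta^l$ for all integers $l\ge2$, the mean $\bar Z$ of $m$ independent copies of $Z$ satisfies
\begin{equation}\label{ebern}
P\{|\bar Z-\E Z|\ge x\}\le2\exp\{-mx^2/(4v\beta^2+2\beta x)\}.
\end{equation}

\emph{Step 1: the shape of $R$.} A3 says that $uq_k'(u)$ is nondecreasing and $(1-u)q_k'(u)$ is nonincreasing. The same holds for $g$, so (\ref{eg}) gives
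\begin{equation}\label{esand}
\frac{1-\theta}2\,g(\theta)\le\frac{L_\theta}{\theta^2}\le g(\theta),\qquad\frac\theta2\,g(\theta)\le\frac{U_\theta}{(1-\theta)^2}\le g(\theta).
\end{equation}
Consequently $\log L_\theta$ and $\log U_\theta$ are 2-Lipschitz functions of $\mathrm{logit}\,\theta=\log\{\theta/(1-\theta)\}$. These facts also hold for each class separately. Define
\[
\ell=\sup\{\theta:(1-\theta)g(\theta)>2^{12}s\},\qquad\ell'=\inf\{\theta:\theta g(\theta)>2^{12}s\},
\]
with $\sup\emptyset=0$ and $\inf\emptyset=1$. By (\ref{esand}), $g(1/2)\le8s$. Monotonicity then gives $\ell\le1/4$, $\ell'\ge3/4$ and
\begin{equation}\label{egbound}
g\le2^{13}s\quad\mbox{on }(\ell,\ell').
\end{equation}

Let $0<\theta<\ell$, so that $g(\theta)>2^{12}s$. Split the integral for $U_\theta$ at $\theta+1/64$. Since $s=\int_0^1\min(u,1-u)g(u)\,du$, we obtain $U_\theta\le g(\theta)/64+64s\le g(\theta)/32$. Hence
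\begin{equation}\label{esign}
\frac{U_\theta}{(1-\theta)^2}\le\frac{g(\theta)}8\le\frac12\,\frac{L_\theta}{\theta^2}\qquad(0<\theta<\ell).
\end{equation}
So $R'<0$ on $(0,\ell)$, and symmetrically $R'>0$ on $(\ell',1)$. Moving $\theta$ towards $1/2$ does not leave $\Omega$, and therefore $\theta^*\in[\ell,\ell']$.

\emph{Step 2: relative errors.} Let $\eta(\theta)=\max\{|U_{\theta,n}/U_\theta-1|,|L_{\theta,n}/L_\theta-1|\}$. We claim that
\begin{equation}\label{erel}
P\{\eta(\theta)>y\}\le M\exp\{-cn\theta(1-\theta)y^2\},\qquad0<\theta<1,\ 0<y\le1.
\end{equation}
Consider first a single class with cdf $F$, quantile function $q$ and $m$ observations. For $0<v<1$ let $Z=(q(v)-X)_+$. Given $Z>0$, its survival function $S(z)=F(q(v)-z)/v$ is log-concave with $S(0)=1$, so $S(z_1+\cdots+z_l)\le\prod_iS(z_i)$. Integrating over $[0,\infty)^l$ yields the classical inequality \citep{BMP63}
\begin{equation}\label{emoment}
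\E Z^l\le l!\,v\,(L_v/v)^l.
\end{equation}
By (\ref{ebern}), $|\bar Z/L_v-1|\le y/4$ except with probability $2\exp(-cmvy^2)$.

Define $\theta_\pm$ by $\mathrm{logit}\,\theta_\pm=\mathrm{logit}\,\theta\pm y/8$. Then $|\theta_\pm-\theta|\ge cy\theta(1-\theta)$, and $\theta_\pm(1-\theta_\pm)$ is within a constant factor of $\theta(1-\theta)$. Apply (\ref{ebern}) to the indicators of $X\le q(\theta_\pm)$, or to their complements. It shows that the sample $\theta$-quantile lies in $[q(\theta_-),q(\theta_+)]$ except with probability $4\exp\{-cm\theta(1-\theta)y^2\}$. In that case $L_{\theta,m}$ lies between the means $\bar Z$ belonging to $v=\theta_-$ and $v=\theta_+$. Outside all these exceptional events, the Lipschitz property from Step 1 gives
\[
1-y\le(1-y/4)e^{-y/4}\le L_{\theta,m}/L_\theta\le(1+y/4)e^{y/4}\le1+y.
\]
The argument for $U$ is the same.

For $K$ classes, the empirical proportions satisfy $\max_k|\pi_{kn}/\pi_k-1|\le y/3$ except with probability $M\exp(-cny^2)$. Condition on the labels and use the single-class bound with $y/3$ in place of $y$. This proves (\ref{erel}).

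\emph{Step 3: uniform bounds.} Let $\tau=M_0\varepsilon^2\le1/4$, with $M_0$ a large constant. Apply (\ref{erel}) with $y=1/10$ at $\tau$, at $1-\tau$, and at all points between them whose logit is a multiple of $1/20$. Along this grid, $\min(\theta,1-\theta)$ grows geometrically from both ends, so the exceptional probabilities sum to at most $Me^{-cn\tau}$. The functions $U_{\theta,n}$ and $L_{\theta,n}$ are monotone in $\theta$. Also $1.1e^{0.1}<5/4$ and $0.9e^{-0.1}>3/4$. Hence, with probability at least $1-Me^{-t}$,
\begin{equation}\label{eunif}
\sup_{\tau\le\theta\le1-\tau}\eta(\theta)\le1/4,\qquad\pi_{kn}\ge\pi_k/2\ \mbox{ for all }k.
\end{equation}

By (\ref{erel}), the $L^t$-norm of $\min\{\eta(\theta),1\}$ is $\lesssim\varepsilon/\sqrt{\theta(1-\theta)}$. For a fixed finite measure $\nu$ on $[\tau,1-\tau]$, Minkowski's and Markov's inequalities therefore give
\[
\int\min(\eta,1)\,d\nu\lesssim\varepsilon\int\frac{d\nu(\theta)}{\sqrt{\theta(1-\theta)}}
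\]
with probability at least $1-e^{-t}$. We use this for the point mass at $1/2$, for Lebesgue measure, and for the measure with density $(\delta+|\theta-\theta^*|)^{-3/2}$. For the last one,
\[
\int_0^1\frac{(\delta+|\theta-\theta^*|)^{-3/2}}{\sqrt{\theta(1-\theta)}}\,d\theta\lesssim\frac1{\sqrt{\delta(\omega+\delta)}}\le\frac{\sqrt\delta}{\varepsilon}.
\]
Indeed, where $\min(\theta,1-\theta)\ge(\omega+\delta)/2$, bound the denominator from below and integrate the numerator. On the remaining set, $\delta+|\theta-\theta^*|\ge(\omega+\delta)/2$, so its contribution is $\lesssim(\omega+\delta)^{-1}$.

From now on we work on the intersection of these events. Let $I=[\ell,\ell']\cap[\tau,1-\tau]$, let $\theta^\circ$ be the point of $I$ nearest to $\theta^*$, and let $\Delta=R_n-R$. By (\ref{eder}), (\ref{esand}) and (\ref{egbound}), $|\Delta'|\lesssim s\eta$ a.e.\ on $I$. Also $|\Delta(1/2)|\le2s\eta(1/2)$. For $\theta\in I$, every $u$ between $\theta^\circ$ and $\theta$ satisfies $|u-\theta^*|\le|\theta-\theta^*|$. Therefore
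\begin{equation}\label{eincr}
|\Delta(\theta^\circ)|\lesssim s\varepsilon,\qquad|\Delta(\theta)-\Delta(\theta^\circ)|\lesssim s\sqrt\delta\,(\delta+|\theta-\theta^*|)^{3/2}\quad(\theta\in I).
\end{equation}

\emph{Step 4: percentage and scale.} By (\ref{eunif}), $3s/4\le s_n\le5s/4$. Lemma \ref{lbasic} shows that $V_n$ has a minimiser, that $R_n(\hat\theta)\le3s$, and that $x=\hat\sigma/\sigma^*$ lies between two positive constants.

Let $\theta'$ and $\tilde\theta$ be the points of $[\tau,1-\tau]$ and of $I$ nearest to $\hat\theta$. By (\ref{esign}) and (\ref{eunif}), $R_n'(\theta)\le-L_\theta/(8\theta^2)\le-s$ for almost all $\tau<\theta<\ell$. Symmetrically, $R_n'(\theta)\ge s$ for almost all $\ell'<\theta<1-\tau$. Since $(\hat\sigma,\tilde\theta)\in\Omega$, optimality and (\ref{eclip}) give
\[
R_n(\hat\theta)\le R_n(\tilde\theta)\le R_n(\theta')-s|\tilde\theta-\theta'|\le R_n(\hat\theta)+Ms\tau-s|\tilde\theta-\theta'|.
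\]
Thus $|\tilde\theta-\hat\theta|\lesssim\tau$ and $R_n(\tilde\theta)\le R_n(\hat\theta)+Ms\tau$. As $\theta^*\in[\ell,\ell']$, (\ref{eclip}) also gives $R(\theta^\circ)\le R(\theta^*)+Ms\tau$. Now $(\sigma^*,\theta^\circ)\in\Omega$, so $\bar V_n(\hat\sigma,\hat\theta)\le\bar V_n(\sigma^*,\theta^\circ)$. Combining these inequalities,
\[
\sigma^*\{\bar V(\hat\sigma,\tilde\theta)-\bar V(\sigma^*,\theta^*)\}\le\frac{\Delta(\theta^\circ)-\Delta(\tilde\theta)}x+\frac{x-1}x\,\Delta(\theta^\circ)+Ms\tau .
\]
Put $D^2=(\tilde\theta-\theta^*)^2+(x-1)^2$, which is bounded by a constant. By A4, (\ref{eincr}) and $\tau\lesssim\delta^2$,
\[
D^2\lesssim\sqrt\delta\,(\delta+D)^{3/2}+\delta D+\delta^2 .
\]
This forces $D\lesssim\delta$. Hence $|\hat\theta-\theta^*|+|\hat\sigma/\sigma^*-1|\lesssim\delta$.

\emph{Step 5: locations.} Let $u=\theta^*+M_1\delta\le3/4$, with $M_1$ a large constant. By (\ref{ebern}), except with probability $Me^{-t}$, $F_{kn}(q_k(u))\ge u-M\varepsilon$ for all $k$. By Step 4 this exceeds $\hat\theta$ if $M_1$ is large enough. Since $\hat\xi_k$ is a sample $\hat\theta$-quantile, (\ref{egbound}) gives
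\begin{equation}\label{eone}
\hat\xi_k-\xi_k^*\le q_k(u)-\xi_k^*\le\pi_k^{-1}\int_{\theta^*}^ug\lesssim s\delta\le\sigma^*\delta .
\end{equation}
This argument is not available in the other direction, because $g$ can be large just below $\theta^*$. Instead we use (\ref{emean}) for both the population and the sample. With $Y_i=X_i-\xi^*_{C_i}$,
\[
\sum_k\pi_{kn}(\hat\xi_k-\xi_k^*)=\bar Y-\E Y+\sigma^*(1-2\theta^*)-\hat\sigma(1-2\hat\theta).
\]
By (\ref{egbound}), $|\xi_k^*-q_k(1/2)|\lesssim s$. With (\ref{emoment}) at $v=1/2$ and its mirror image, this gives $\E|Y|^l\le l!(Ms)^l$. So $|\bar Y-\E Y|\lesssim s\varepsilon$ except with probability $2e^{-t}$, and the last display is then $\lesssim\sigma^*\delta$ in absolute value. Each term of the sum is bounded above by (\ref{eone}), and $\pi_{kn}\ge\pi_k/2$. Hence $|\hat\xi_k-\xi_k^*|\lesssim\sigma^*\delta$ for every $k$. \qed

For $\lambda^+<\infty$, Lemma \ref{lbasic} gives $\omega_j\ge\gamma/\sigma_j^*\ge1/(6s_j\lambda^++12)$. The estimator of \cite{BHV24} therefore has error $\lesssim\{(1+s_j\lambda^+)t/n\}^{1/2}$, and the cube root bound holds however large $\lambda^+$ is.

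The theorem also bounds the misclassification probability in terms of the margin of the population rule. Put
\[
D_k(\z)=\sum_j\lambda_j^*\Phi(z_j,\theta_j^*,\xi_{kj}^*),\qquad\Gamma=\sum_j\Big(1+\max_{k,l}\frac{|\xi_{kj}^*-\xi_{lj}^*|}{\sigma_j^*}\Big).
\]

\begin{corollary}
In Theorem \ref{tupper}, suppose $\min_j\omega_j\ge\omega>0$, and let $c,M$ also depend on $\omega$. With probability at least $1-Mpe^{-t}$, the misclassification probability of the fitted VWQC is at most
\[
Q\Big\{\min_{l\ne C}D_l(\X)-D_C(\X)\le M\Gamma\sqrt{t/n}\Big\}.
\]
\end{corollary}
{\bf Proof:} For every $z$, the difference $\Phi(z,\theta,\xi)-\Phi(z,\theta,\xi')$ is at most $|\xi-\xi'|$ in absolute value. It is $|\xi-\xi'|$-Lipschitz in $\theta$, and 1-Lipschitz in each of $\xi$ and $\xi'$. Further, $\lambda_j^*\le2/(\omega\sigma_j^*)$, and (\ref{erate}) implies $|\hat\lambda_j/\lambda_j^*-1|\lesssim\sqrt{t/n}$. So every difference $D_l(\z)-D_k(\z)$ is estimated to within $M\Gamma\sqrt{t/n}$, uniformly in $\z$. Points with a larger margin are classified correctly. \qed

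\subsection{Uniqueness of the population parameters}\label{suniq}

Although $V$ is not convex, A2 and A4 follow from a simple shape condition.

\begin{proposition}\label{puniq}
Suppose that A1 holds, that the $q_k$ have positive continuous derivatives on $(0,1)$, and that $g$ is convex but not affine. Then, for every $\lambda^+\in(0,\infty]$, A2 holds, and A4 holds with
\[
\kappa=\min\Big\{\frac18,\frac{J}{12s}\Big\},\qquad J=\int_0^1\min(u,1-u)^3\,dg'(u)>0.
\]
This applies whenever the class densities are log-concave and not all uniform.
\end{proposition}
{\bf Proof:} By (\ref{eg}), $R$ is linear in $g$. An affine $g$ gives an affine $R$. For $g(u)=(v-u)_+$ and $\theta\ge v$ one finds $R(\theta)=v^3/(6\theta)$. For $g(u)=(u-v)_+$ and $\theta\le v$ one finds $R(\theta)=(1-v)^3/\{6(1-\theta)\}$. These two choices of $g$ differ by an affine function, and $R'$ is continuous, so $R''(\theta)=w_\theta(v)^3/3$ for both. A convex $g$ is an affine function plus a mixture, with mixing measure $dg'(v)$, of $(v-u)_+$ for $v<1/2$ and $(u-v)_+$ for $v\ge1/2$. Tonelli's theorem gives
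\begin{equation}\label{esecond}
R''(\theta)=\frac13\int_0^1w_\theta(v)^3\,dg'(v)\ge\frac J3.
\end{equation}

Take any minimiser, with value $V^*$. As in fractional programming \citep{Din67}, clear the denominator and consider
\[
G(\sigma,\theta)=\sigma\{\bar V(\sigma,\theta)-V^*\}=R(\theta)+\sigma\log\sigma-\sigma V^*.
\]
On the convex set $\Omega$, $G$ is nonnegative and vanishes at $(\sigma^*,\theta^*)$. With $x=\sigma/\sigma^*$, let
\[
G_0(\sigma,\theta)=J(\theta-\theta^*)^2/6+\sigma^*(x\log x-x+1).
\]
By (\ref{esecond}), $G-G_0$ is convex. At $(\sigma^*,\theta^*)$ it has the same value and directional derivatives as $G$. Hence $G\ge G_0$ on $\Omega$.

For $x\le2$ we have $x\log x-x+1\ge(x-1)^2/4$, and for $x\ge2$ it is at least $x/8$. Dividing $G\ge G_0$ by $\sigma=x\sigma^*$ and using $s\le\sigma^*$ gives A4. So $(\sigma^*,\theta^*)$ is unique, and $\bxi^*$ is unique because the $q_k$ are continuous.

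Finally, differentiating $q_k'=1/f_k(q_k)$ gives $q_k''=\frac12(f_k^{-2})'(q_k)$ a.e. For log-concave $f_k$, the function $f_k^{-2}=\exp(-2\log f_k)$ is convex on the interior of the support, and it is affine only if it is constant. \qed

The last step shows that convexity of all $f_k^{-2}$, one of them not affine, is enough. This includes Student's $t_3$, the $\chi^2_1$ and the standard lognormal distributions. The exception is real: for uniform classes $R$ is constant, and A2 fails if $\gamma<s/2$. The constant $\kappa$ does not change if a variable is rescaled or its classes are shifted. Percentages at the boundary occur in ordinary examples. For shifted standard exponential classes, $R(\theta)=-\log(1-\theta)/\theta$, so that $\theta^*=0$ when $\gamma=0$.

\subsection{Optimality of the rate}

Fix $\pi_1,\ldots,\pi_K$ and $\lambda^+\in(0,\infty]$. Let ${\cal Q}_p(\omega)$ be the set of distributions in which each of the $p$ variables has log-concave class densities, satisfies A4 with $\kappa=10^{-3}$, and has $\omega_j\ge\omega$. Theorem \ref{tupper} applies throughout this set, and $t$ can be taken of order $\log(1+p)$ for any fixed confidence level.

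\begin{theorem}\label{tlower}
There is an absolute constant $c>0$ such that for all $n,p\ge1$, all $0\le\omega\le1/20$ and all estimators $\check\theta_1,\ldots,\check\theta_p$, with $t=\log(1+p)$,
\[
\sup_{Q\in{\cal Q}_p(\omega)}P\Big[\max_j|\check\theta_j-\theta_j^*|\ge c\min\Big\{1,\Big(\frac tn\Big)^{1/3},\Big(\frac t{n\omega}\Big)^{1/2}\Big\}\Big]\ge\frac14 .
\]
\end{theorem}
{\bf Proof:} We take a distribution with $\theta^*=h$ and change its density by a relative amount $b$, essentially on a set of probability $h$. This moves $\theta^*$ by order $b$, at a $\chi^2$-divergence of order $b^2h$. Put
\[
\varepsilon^2=\min(1,t/n),\qquad h=\max(\omega,\varepsilon^{2/3}/20),\qquad b=c_0\varepsilon/\sqrt h,
\]
with a small absolute constant $c_0$. Then $h\le1/20$ and $b\le20^{3/2}c_0h$, so we may assume $b\le h/100$. It suffices to prove a lower bound of order $b$. All constants in this proof are absolute. Let $\gamma=0$ at first.

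For $\alpha\in[1/20,1/2]$ define the positive concave functions on $(0,1)$
\[
I_0(u)=\min(\alpha+u,1-u),\qquad I_1(u)=I_0(u)-b(1-u/h)_+ .
\]
For $a=0,1$ let $g_a=1/I_a$, and let $P_a$ have quantile function $q^{(a)}(u)=\int_0^ug_a$. Its density $f^{(a)}$ on $(0,\infty)$ satisfies $f^{(a)}(q^{(a)})=I_a$ and $(\log f^{(a)})'(q^{(a)})=I_a'$, so it is log-concave. (This description of log-concavity is taken from \citealp{Bob96}.) Let $R_a$ be the function (\ref{eR}) when every class has distribution $P_a$. We have
\begin{equation}\label{epert}
b(1-u/h)_+\le g_1(u)-g_0(u)\le800\,b\,1_{\{u<h\}}.
\end{equation}
Both $g_a'$ jump by at least 2 at $(1-\alpha)/2\in[1/4,1/2]$, so $J\ge1/32$. Also $s\le2$. By Proposition \ref{puniq}, A4 holds with $\kappa=10^{-3}$.

Next we choose $\alpha$, using (\ref{eder}) and (\ref{eg}) for $P_0$. For $\alpha=1/2$, $L_h/h^2\le1<U_h/(1-h)^2$. For $\alpha=1/20$, $L_h/h^2\ge5$, whereas $U_h/(1-h)^2\le(1+\log11)/0.95^2<4$. By continuity some $\alpha$ gives $R_0'(h)=0$. Fix it. As $R_0$ is strictly convex, the percentage of $P_0$ is $h$.

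Since $\int(1-u)^3dg_0'(u)\le M$, (\ref{esecond}) gives $R_0''\le M$ on $(0,1/10]$. By (\ref{epert}), for $h\le\theta\le2h$,
\[
R_1'(\theta)=R_0'(\theta)-\frac1{\theta^2}\int_0^hu\{g_1(u)-g_0(u)\}\,du\le M(\theta-h)-\frac b{24}.
\]
The same identity at $\theta=1/2$, with $R_0''\ge1/96$, gives $R_1'(1/2)\ge0.45/96-4b>0$. So the percentage of $P_1$ lies in $[h+c_1b,1/2]$ for a constant $c_1>0$.

The function $\log f^{(0)}$ is 1-Lipschitz on $(0,\infty)$, and $|q^{(1)}-q^{(0)}|\le800bh$. At $x=q^{(1)}(u)$, therefore,
\[
\Big|\log\frac{f^{(1)}(x)}{f^{(0)}(x)}\Big|\le\Big|\log\frac{I_1(u)}{I_0(u)}\Big|+800bh\le40\,b\,1_{\{u<h\}}+800bh\le1 .
\]
Hence $\chi^2:=\int(f^{(1)}-f^{(0)})^2/f^{(0)}\le Mb^2h\le t/n$ if $c_0$ is small.

The rest is the usual mixture argument \citep[Chapter 2]{Tsy09}. Under $Q_0$, let the label and all variables be independent, each variable having distribution $P_0$. Under $Q_j$, change variable $j$ to $P_1$. All these distributions are in ${\cal Q}_p(\omega)$. Under $Q_0^n$ the likelihood ratios $dQ_j^n/dQ_0^n$ are independent, with mean 1 and variance $(1+\chi^2)^n-1\le p$. Their average has variance at most 1, so the total variation distance between $Q_0^n$ and $p^{-1}\sum_jQ_j^n$ is at most $1/2$. The test that rejects $Q_0$ when $\max_j|\check\theta_j-h|\ge c_1b/2$ thus errs with probability at least $1/4$ under one of $Q_0,\ldots,Q_p$. Whenever it errs, $\max_j|\check\theta_j-\theta_j^*|\ge c_1b/2$.

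If $\gamma>0$, multiply all variables by a constant so large that both unconstrained minimisers lie in $\Omega$. This changes neither the percentages, nor $\chi^2$, nor the constant in Proposition \ref{puniq}. \qed

\subsection{Growing dimension without shape conditions}

We now return to arbitrary distributions, which may be discrete or heavy-tailed. Let $Q$ describe a finite or infinite sequence of variables, where variable $j$ is used from sample size $n_j$ onwards, $n_1\le n_2\le\cdots$. The dimension at sample size $n$ is $p_n=\#\{j:n_j\le n\}$, assumed finite. For $r\ge1$ we extend A1 and A2 as follows.
\begin{description}
\item[A1$_r$] $\sup_j\E|X_j|^r<\infty$.
\item[A2$'$] A2 holds for the distribution of every $(X_j,C)$, and for every weak limit of these distributions.
\end{description}
For finitely many variables and $r=1$, these are A1 and A2.

\begin{theorem}\label{tmom}
Fix $r\ge1$, $\lambda^+\in(0,\infty]$, the class probabilities and $(n_j)$. Then $\max_{j\le p_n}d_{jn}\to0$ a.s.\ for every $Q$ satisfying A1$_r$ and A2$'$ if and only if
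\begin{equation}\label{esum}
\sum_jn_j^{1-r}<\infty .
\end{equation}
For $r=1$ this means that $p_n$ is bounded. For $r>1$ it means that $\sum_np_nn^{-r}<\infty$.
\end{theorem}
{\bf Proof:} Sufficiency combines a strong law that is uniform over the variables with continuity of the minimiser. Necessity comes from single large observations. The last sentence of the theorem holds because $\sum_{n\ge N}n^{-r}$ is of order $N^{1-r}$ for $r>1$.

\emph{A uniform strong law.} Assume (\ref{esum}). We show that a.s., locally uniformly in $\bxi$,
\begin{equation}\label{eslln}
\max_{j\le p_n}\{|U_{jn}(\bxi)-U_j(\bxi)|+|L_{jn}(\bxi)-L_j(\bxi)|\}\to0 .
\end{equation}
All these functions are 1-Lipschitz in the maximum norm, so it suffices to treat a fixed rational $\bxi$. For finitely many variables the strong law of large numbers applies. Otherwise $r>1$, and we use a truncation in the style of \cite{BK65}.

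Let $Y_i$ be i.i.d.\ with $\E|Y|^r\le m$, let $\zeta>0$, and put $Y_i'=Y_i1_{\{|Y_i|\le N\}}$. The probability that $Y_i'\ne Y_i$ for some $i\le2N$ is at most $2mN^{1-r}$, and $|\E Y-\E Y'|\le mN^{1-r}$. Doob's inequality and the inequality of \cite{Ros70}, both with exponent $2r$, give
\begin{align*}
P\Big\{\max_{n\le2N}\Big|\sum_{i\le n}(Y_i'-\E Y')\Big|>\frac{\zeta N}2\Big\}
&\lesssim\frac{N\E|Y'|^{2r}+(N\E|Y'|^2)^r}{N^{2r}}\\
&\lesssim N^{1-r}+N^{-r\min(1,r-1)}\lesssim N^{1-r},
\end{align*}
with constants depending on $r,m,\zeta$. Summing over the blocks $[2^lN,2^{l+1}N]$ yields $P\{\sup_{n\ge N}|\bar Y_n-\E Y|>\zeta\}\lesssim N^{1-r}$. Take $Y=(X_j-\xi_C)_+$ or $(\xi_C-X_j)_+$, and $N=n_j$. By (\ref{esum}) and the Borel--Cantelli lemma, only finitely many variables ever deviate by more than $\zeta$ after they enter. The strong law handles those. This proves (\ref{eslln}).

\emph{Continuity.} Consider a sequence of distributions of $(X,C)$ with positive class probabilities. Suppose their functions $U^{(m)},L^{(m)}$ converge locally uniformly to the functions $U,L$ of a distribution satisfying A1 and A2. Then $s+\gamma>0$, since otherwise $V$ is unbounded below. The convex functions $U^{(m)}+L^{(m)}$ converge to a coercive function. Hence their sublevel sets at any fixed level are eventually uniformly bounded, and $s^{(m)}\to s$.

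By Lemma \ref{lbasic}, minimisers $T^{(m)}$ of $V^{(m)}$ exist for large $m$ and stay in a compact subset of $\Omega\times\R^K$. Let $T$ be the limit of a subsequence. For any $T'\in\Omega\times\R^K$ whose percentage lies in $(0,1)$, along this subsequence,
\[
V(T)\le\liminf V^{(m)}(T^{(m)})\le\lim V^{(m)}(T')=V(T').
\]
The first inequality uses lower semicontinuity of $(a,\theta)\mapsto a/\theta$. By (\ref{eclip}), the infimum of $V(T')$ over such $T'$ is $\min V$. So $T^{(m)}$ converges to the unique minimiser of $V$.

\emph{Sufficiency.} Take a sample path on which (\ref{eslln}) holds and all classes occur. Suppose $d_{jn}\ge\zeta>0$ along pairs $(j,n)$ with $n\to\infty$ and $j\le p_n$. Along a subsequence, the distributions of $(X_j,C)$ converge weakly, and $U_j,L_j$ converge locally uniformly to the functions of the limit. For finitely many variables, take $j$ constant. Otherwise use the tightness and uniform integrability given by A1$_r$ with $r>1$. By (\ref{eslln}), $U_{jn},L_{jn}$ have the same limits. By A2$'$ and continuity, the empirical and the population minimisers converge to the same point of $\Omega\times\R^K$, a contradiction.

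\emph{Necessity.} Suppose (\ref{esum}) fails. Then there are infinitely many variables, and $n_j\to\infty$. For a constant $H\ge2$ put $\alpha_j=(Hn_j)^{-r}$. Let the label and all variables be independent, and let $X_j$ have quantile function
\[
u\mapsto\mathrm{logit}\,u-4Hn_j(1-u/\alpha_j)_+^2 .
\]
The $L^r$-norm of $X_j$ exceeds that of the logistic distribution by at most 4, so A1$_r$ holds. These distributions converge weakly to the logistic one. All the quantile functions, including the limit, have convex non-affine derivatives, so A2$'$ holds by Proposition \ref{puniq}. By (\ref{ebounds}), $\sigma_j^*$ is bounded uniformly in $j$ and $H$. Choose $H$ with $\sigma_j^*\le H/2$ for all $j$.

Let $E_j$ be the event that, among the first $n_j$ observations, class 1 contains a value $X_{ij}\le-Hn_j$ and a value $X_{i'j}\ge0$. A single value has these properties with probability at least $\alpha_j/2$ and $1/2$, respectively. Given almost any label sequence, the $E_j$ are independent. Since $n_j\alpha_j\le1$, their probabilities are at least $cn_j\alpha_j=cH^{-r}n_j^{1-r}$ for large $j$. So infinitely many $E_j$ occur a.s. On $E_j$, at $n=n_j$ with $j$ large, (\ref{ebounds}) gives $\hat\sigma_j\ge s_{jn}\ge H\ge2\sigma_j^*$. Thus $\limsup_n\max_{j\le p_n}d_{jn}\ge1$ a.s. \qed

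For example, with $r>1$, a dimension of order $n^{r-1}/\log^2n$ always gives strong consistency under A1$_r$ and A2$'$, whereas one of order $n^{r-1}/\log n$ need not.

\section{Conclusion}\label{sconc}

The parameters of the VWQC can be estimated consistently in the high-dimensional situations for which the method was designed. With log-concave classes and a common $\kappa$, any subexponential dimension is allowed, and the estimator attains the minimax rate without modification. That rate is a square root for percentages away from 0 and 1, and slows to a cube root near them. With only finitely many moments, the admissible dimension is polynomial and is described exactly by (\ref{esum}).

Like the theorem of \cite{BHV24}, these results concern the global minimiser of (\ref{eobj}), which a greedy algorithm may miss. They compare the fitted rule with its population version, and do not assert that the latter is the Bayes rule. The limiting distribution of $\hat\theta$ in the cube root regime remains open.

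\end{document}
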